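# A Lai–Robbins Law for Open Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open multi-agent bandit with heterogeneous rewards, arriving agents can change which arm is best for the population. We ask how much regret a learner must spend on ruling out such a change when it never occurs. For linearly growing populations, we call a policy *consistent* if its normalized regret is subpolynomial on every stream of agents, and we evaluate consistent policies on i.i.d. streams. The answer has a sharp threshold in the pre-training error. Below the threshold, the optimal global dynamic regret is bounded. Above it, the optimal regret is $\Theta(T)$ if agents act in unison and $\Theta(\log^2T)$ if they explore in parallel. For coordinated policies, we find the exact leading constant of the normalized regret on every population. For parallel policies, we find the exact leading constant of the regret on homogeneous populations and on a heterogeneous class that includes the beta–Bernoulli model. It is governed by the area under a curve whose largest inscribed rectangle is the classical Lai–Robbins divergence.

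## 1 Introduction

The benchmark for a stochastic bandit is the theorem of Lai and Robbins (1985). A policy with subpolynomial regret on all instances must pull each inferior arm at least $(1-o(1))\log T/\mathrm{KL}$ times. The divergence is explicit, and the bound is attained for bounded rewards (Burnetas and Katehakis, 1996; Honda and Takemura, 2010). Logarithmic regret persists when a fixed group of heterogeneous agents seeks the arm with the best average reward (Shi and Shen, 2021).

Less is known when agents come and go. Xu and Klabjan (2026) obtain polylogarithmic regret under Poisson dynamics when all agents have the same rewards. Xu (2026) introduces the heterogeneous model studied here, in which each newcomer carries reward estimates with a known *pre-training error*. That paper gives worst-case bounds and identifies a *stable* regime, where one arm eventually stays optimal. For i.i.d. arrivals without departures, it proves regret $O(\log^2T)$ if the pre-training errors decay or are small relative to the gap. It gives no lower bound for this regime.

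A learner does not know that it is in the stable regime. Evidence against an arm concerns the agents who supplied it, and their share of the population keeps shrinking. The arm must therefore be rejected repeatedly. In bandits with abrupt changes, such monitoring has polynomial cost (Garivier and Moulines, 2011). Krishnamurthy and Gopalan (2021) give instance-dependent upper bounds under bounded drift. Peng (2026) monitors a closed heterogeneous network, with lower bounds that leave the monitoring cost unconstrained. These results do not answer the following question.

> *What is the least regret an open system must pay to verify that it is stable?*

**Main Contributions.** Let $\lambda_A>\lambda_D$ be the arrival and departure rates, let $\theta=\lambda_A/(\lambda_A-\lambda_D)$, and let $\Delta_i$ be the gap of arm $i$. Call an inferior arm a *challenger* if the entry information, averaged over newcomers, allows it to beat the best arm. If the entry information strictly excludes every inferior arm, a consistent policy has bounded regret.

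If there is a challenger, the optimal regret among consistent policies is $\Theta(\log^2T)$. One policy, which knows neither the rates nor the population, achieves
$$
\mathbb ER_T\le\Big(\frac{\theta}{2}\sum_{\text{challengers }i}\frac{\Delta_i}{J_i}+o(1)\Big)\log^2T
$$
for an explicit divergence $J_i$. We prove that this constant is optimal on homogeneous populations and on urn populations. If all agents must pull the same arm, the optimal regret is instead $\Theta(T)$. The optimal normalized regret then obeys an exact $\log T$ law that does not depend on the reward noise.

## 2 Problem Formulation

We use the agent-wise model of Xu (2026), with $K\ge2$ arms and complete communication. At the start of round $t$, $D_t$ agents leave and $A_t$ new agents enter. The active set $\mathcal M_t$ has size $M_t\ge1$ for $t\ge0$. Agent $m$ arrives in round $\tau_m$, with $\tau_m=0$ for the initial agents.

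**Assumption 1.** The counts are deterministic and, for some $0\le\lambda_D<\lambda_A$,
$$
\sum_{s\le t}A_s=\lambda_At+O(t^{2/3}),\qquad \sum_{s\le t}D_s=\lambda_Dt+O(t^{2/3}).
$$
The departing agents form a uniformly random subset of $\mathcal M_{t-1}$, independent of all other randomness.

We assume this throughout. The condition on the counts holds for almost every path of Poisson dynamics with $\lambda_A>\lambda_D$.

**Pre-training error.** The *type* of agent $m$ consists of reward laws $\pi_m^i$ on $[0,1]$ with means $\mu_m^i$, real entry estimates $\hat\mu_m^i$, and a radius $\bar P_m\ge\max_i|\hat\mu_m^i-\mu_m^i|$. The estimates and radius are revealed on entry. They give the *ceiling*
$$
U_m^i=\min\{1,\hat\mu_m^i+\bar P_m\}\ge\mu_m^i .
$$
"No pre-training" means $\hat\mu_m^i=0$ and $\bar P_m=1$. Each active agent pulls an arm $a_m(t)$, and rewards are independent given the types. A policy is *coordinated* if all agents pull a common arm $a_t$ in each round.

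An *instance* draws the types independently, each from its own law. This includes every deterministic sequence of types. An instance is *stationary* if all types have one law $F$ and $v_i=\mathbb E\mu_m^i$ has a unique maximizer $\star$. In that case we write
$$
\Delta_i=v_\star-v_i,\qquad u_i=\mathbb EU_m^i,\qquad \nu_i=\mathbb E\pi_m^i .
$$
Thus $\nu_i$ is the law of one reward of a fresh agent. The challengers are $\mathcal C=\{i\ne\star:u_i>v_\star\}$.

**Objective.** Let $\bar V_t(i)=M_t^{-1}\sum_{m\in\mathcal M_t}\mu_m^i$. The global dynamic regret is
$$
R_T=\sum_{t\le T}\sum_{m\in\mathcal M_t}\big[\max_i\bar V_t(i)-\bar V_t(a_m(t))\big].
$$
The normalized regret $\bar R_T$ divides the term of round $t$ by $M_t$. A policy is *consistent* if $\mathbb E\bar R_T=O(T^c)$ for every $c>0$ and every instance. Our lower bounds allow the policy to know the counts in advance. Our policies do not use this knowledge.

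## 3 Methodology

We give a coordinated policy, and then a parallel policy that uses it as a fallback.

### 3.1 Coordinated Learning

At round $t$, let $n_m^i$ be the number of earlier pulls of arm $i$ by agent $m$, rounded down to a power of two when positive. Let $\tilde\mu_m^i$ be the mean of the first $n_m^i$ rewards, or $U_m^i$ if $n_m^i=0$. **Pooled-UCB** pulls an arm maximizing
$$
\mathrm{UCB}_t(i)=\sum_{m\in\mathcal M_t}\tilde\mu_m^i+\kappa_t\sqrt{W_t(i)},\qquad W_t(i)=\sum_{m\in\mathcal M_t:\,n_m^i>0}\frac1{n_m^i},
$$
where $\kappa_t=\log(2t(M_t+1))$. This modifies the Global-UCB of Xu (2026) by using the root-sum-square bonus of Combes et al. (2015).

### 3.2 Parallel Exploration

The second policy explores through a small random sample of newcomers. For a law $\nu$ on $[0,1]$ with mean at most $u\le1$, and for $b>0$, define
$$
\psi(b;\nu,u)=\max\{\operatorname{mean}(\nu')-\mathrm{KL}(\nu\|\nu')/b:\ \operatorname{mean}(\nu')\le u\},
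$$
where $\nu'$ ranges over laws on $[0,1]$. We need a capped version of the duality of Honda and Takemura (2010).

**Lemma 1.** There are $\beta\in[0,b]$ and $q\in[0,u]$ such that $1+\beta(q-y)\ge0$ on $[0,1]$ and
$$
\beta q+(b-\beta)u-\mathbb E_{Y\sim\nu}\log(1+\beta(q-Y))\le b\,\psi(b;\nu,u).
$$

Let $x_{s,t}=\prod_{r=s+1}^t(1-A_r/M_r)$. This is the expected fraction of $\mathcal M_t$ that had arrived by round $s$.

**Audit-UCB** maintains a leader, initially arm 1, and runs in stages. A stage starting in round $s$ sets
$$
\ell=\log s+\sqrt{\log s},\qquad \varepsilon=1/\log\ell,\qquad \eta=\ell^{-1/10},\qquad n=\lceil\ell^{5/4}\rceil .
$$

1. **Survey.** In round $s$, disjoint uniformly random groups of $n$ agents pull arms $1,\dots,K$. The others pull the previous leader. Let $\hat\nu_i$ be the empirical law of group $i$ and $\hat v_i$ its mean. Let $\hat u_i$ be the larger of $\hat v_i$ and the average of $U_m^i$ over $\mathcal M_s$. The new leader $h$ maximizes $\hat v_i$.

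2. **Fallback.** If $\hat v_h-\hat v_i<7\varepsilon$ for some $i\ne h$, run Pooled-UCB with fresh data in rounds $s+1,\dots,2s$, and end the stage.

3. **Audit.** Otherwise, for $i\ne h$ put $\hat\phi_i(b)=\hat v_h-\psi(b;\hat\nu_i,\hat u_i)$ and
$$
\hat J_i=\max_{0\le B\le1/\varepsilon}\int_0^B(\hat\phi_i(b)-6\varepsilon)\,db,
$$
with maximizer $B_i$. Independently, each newcomer $m$ *audits* arm $i\neq h$ with probability $p_m^i=\ell/(\hat J_iM_{\tau_m})$. This means that it pulls $i$ in its first round, receiving a reward $Y_m$. All other pulls go to $h$.

4. **Check.** After each round $t=\lceil s(1+\eta)^j\rceil$, $j\ge1$, let $L_t$ be the average reward in that round of the agents with $\tau_m<t$. End the stage if $I_t(i)>L_t-\varepsilon$ for some $i\ne h$, with $I_t$ defined below. In any case, end it after round $\lfloor e^\ell\rfloor$.

To define $I_t(i)$, consider all agents with $s<\tau_m\le t$, including those who have left. Put $b_m=B_ix_{\tau_m,t}$, and take $(\beta_m,q_m)$ from Lemma 1 for $(b_m;\hat\nu_i,\hat u_i)$. Set
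$$
\begin{aligned}
f_m(y)&=1+\beta_m(q_m-y)+\varepsilon b_m,\\
S_m&=p_m^i\big[\beta_mq_m+\varepsilon b_m+(b_m-\beta_m)U_m^i\big]-\mathbf 1\{m\text{ audits }i\}\log f_m(Y_m),\\
I_t(i)&=x_{s,t}\hat v_i+\frac1\Lambda\Big(\ell+\sum_mS_m\Big),\qquad \Lambda=\frac{\ell B_i}{\hat J_i}.
\end{aligned}
$$
This is a betting confidence bound (Waudby-Smith and Ramdas, 2024), combined across arrival rounds much as stratified election audits combine strata (Spertus and Stark, 2022). The stake $b_m$ shrinks as the cohort of $m$ is diluted.

If an instruction is undefined, for example because $Kn>M_s$, all agents pull the leader and the stage ends. This happens only for bounded $s$. The tuning is chosen for asymptotic analysis and is not intended for short horizons.

## 4 Theoretical Analyses

### 4.1 Coordinated Learning

For $i\in\mathcal C$, let $\rho_i=(u_i-v_\star)/(u_i-v_i)\in(0,1)$.

**Theorem 1.** Pooled-UCB has $\mathbb E\bar R_T=O(\log^{5/2}T)$ uniformly over instances. On every stationary instance, $\mathbb ER_T=O(T)$ and
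$$
\limsup_{T\to\infty}\frac{\mathbb E\bar R_T}{\log T}\le\theta\sum_{i\in\mathcal C}\frac{\Delta_i}{\log(1/\rho_i)} .
$$
If $u_i<v_\star$ for all $i\ne\star$, then $\sup_T\mathbb ER_T<\infty$.

**Theorem 2.** On every stationary instance, every consistent coordinated policy satisfies
$$
\liminf_{T\to\infty}\frac{\mathbb E\bar R_T}{\log T}\ge\theta\sum_{i\in\mathcal C}\frac{\Delta_i}{\log(1/\rho_i)} .
$$
If $\mathcal C\ne\emptyset$, then $\mathbb ER_T=\Omega(T)$.

In words, arm $i$ must be tried again when the share of agents who have tried it falls to $\rho_i$.

Since $u_i\le v_i+2\mathbb E\bar P_m$, regret is bounded whenever $\mathbb E\bar P_m$ is less than half the smallest gap. For constant radii, the $O(\log^2T)$ bound of Xu (2026) requires radii below a quarter of that gap. It therefore lies inside the region where regret can be bounded.

### 4.2 Parallel Exploration

Let $k_i(q)$ be the minimum of $\mathrm{KL}(\nu_i\|\nu')$ over laws $\nu'$ on $[0,1]$ with mean $q$. Define
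$$
\phi_i(b)=v_\star-\psi(b;\nu_i,u_i)=\min_{v_i\le q\le u_i}\Big\{v_\star-q+\frac{k_i(q)}b\Big\},\qquad J_i=\int_0^\infty\phi_i(b)_+\,db. \tag{1}
$$
We always have $J_i\ge4\Delta_i^2$.

**Theorem 3.** Audit-UCB has $\mathbb E\bar R_T=O(\log^{5/2}T)$ uniformly over instances. On every stationary instance,
$$
\limsup_{T\to\infty}\frac{\mathbb ER_T}{\log^2T}\le\frac\theta2\sum_{i\in\mathcal C}\frac{\Delta_i}{J_i}.
$$

A stationary population is *homogeneous* if $F$ is a point mass. It is an *urn population* if there is no pre-training, the laws $\pi_m^1,\dots,\pi_m^K$ are independent, and each has the form
$$
\pi_m^i=\omega_0\nu_i+\sum_{j\ge1}\omega_j\delta_{Z_j}.
$$
Here the $Z_j$ are i.i.d. with law $\nu_i$, and $\omega$ is an independent random probability vector whose law may depend on $i$. These are the species sampling models of Pitman (1996). They include noiseless agents with arbitrarily distributed means. They also include Dirichlet processes (Sethuraman, 1994), and hence Bernoulli agents with beta-distributed means.

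**Theorem 4.** For $i\in\mathcal C$, let $y_i>0$ solve $(1+y)e^{-y}=\rho_i$, and put $J_i^\circ=y_i^2/2$. On every stationary instance, every consistent policy satisfies
$$
\liminf_{T\to\infty}\frac{\mathbb ER_T}{\log^2T}\ge\frac\theta2\sum_{i\in\mathcal C}\frac{\Delta_i}{J_i^\circ}.
$$
On homogeneous and urn populations, this holds with $J_i$ in place of $J_i^\circ$, matching Theorem 3.

Every collection $(\nu_i,u_i)_i$ arises from a homogeneous population: take $\bar P_m=1$ and $\hat\mu_m^i=u_i-1$. No bound that depends on $F$ only through these quantities can therefore improve on Theorem 3.

**Closed versus Open.** One factor of $\log T$ is the usual confidence level. The other counts how often the population is renewed. Even identical agents pay both, because the learner must allow for newcomers who differ.

For a challenger, convex duality gives $k_i(v_\star)=\sup_b b\,\phi_i(b)$. The classical divergence is thus the area of the largest rectangle under the decreasing curve $\phi_i$, while $J_i$ is the whole area. The rectangle does not depend on $u_i>v_\star$, but the area diverges as $u_i\downarrow v_\star$. In an open system, pre-training can therefore improve the leading constant even when it is too coarse to exclude an arm.

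**Coordinated versus Parallel.** The optimal orders of $\mathbb ER_T$ among consistent policies are as follows, for every stationary population in the indicated regime.

| Entry information | Coordinated | Parallel |
|---|---|---|
| $u_i<v_\star$ for all $i\ne\star$ | $O(1)$ | $O(1)$ |
| $u_i>v_\star$ for some $i\ne\star$ | $\Theta(T)$ | $\Theta(\log^2T)$ |

## 5 Conclusions

Verifying stability has bounded cost when entry information strictly excludes the inferior arms. When a challenger remains, the cost is of order $\log^2T$, and reaching this order requires parallel exploration. Outside homogeneous and urn populations, we determine the order of the parallel regret but not its constant. Departures that depend on types or rewards are not covered.

## References

- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.
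- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. arXiv:2110.12916, 2021.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- Z. Peng. Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824, 2026.
- J. Pitman. Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, 1996.
- J. Sethuraman. A constructive definition of Dirichlet priors. *Statistica Sinica*, 1994.
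- C. Shi and C. Shen. Federated multi-armed bandits. *AAAI*, 2021.
- J. Spertus and P. Stark. Sweeter than SUITE: supermartingale stratified union-intersection tests of elections. *E-Vote-ID*, 2022.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.
- M. Xu. Bandit learning in general open multi-agent systems. arXiv:2605.06202, 2026.
- M. Xu and D. Klabjan. Open multi-agent multi-armed bandit with applications in permissionless blockchain. *AISTATS*, 2026.

## A Appendix

Constants may depend on $K$ and the counts, and on $F$ in statements about a stationary instance. An event indexed by $t$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-c})$ for every $c$.

### A.1 Population Turnover

Put $w_{m,t}=x_{\tau_m,t}/M_{\tau_m}$. The agents arriving in round $r$ have total weight $x_{r,t}-x_{r-1,t}\le A_r/M_r$.

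**Lemma 2.**

(a) $A_r/M_r=O(r^{-1/3})$. Uniformly in $t\ge s\ge1$,
$$
\sum_{r=s+1}^t\frac{A_r}{M_r}=\theta\log\frac ts+O(s^{-1/3}),\qquad x_{s,t}=(s/t)^\theta\big(1+O(s^{-1/3})\big).
$$

(b) For $s\le t\le2s$, $|\bar V_t(i)-\bar V_s(i)|=O((t-s)/s+s^{-1/3})$.

(c) Fix numbers $z_m\in[0,1]$, and let $\bar z_t$ be their average over $\mathcal M_t$. Given the history through round $s\le t$, w.o.p. in $t$ and uniformly in $s$ and $z$,
$$
\Big|\bar z_t-x_{s,t}\bar z_s-\sum_{s<\tau_m\le t}w_{m,t}z_m\Big|\le t^{-1/3}.
$$

*Proof.* (a) We have $A_r=O(r^{2/3})$ and $1/M_r=1/((\lambda_A-\lambda_D)r)+O(r^{-4/3})$. Summation by parts gives
$$
\sum_{s<r\le t}A_r/r=\lambda_A\log(t/s)+O(s^{-1/3}),\qquad \sum_{r>s}A_rr^{-4/3}=O(s^{-1/3}).
$$
This proves the formula for the sum. The formula for $x_{s,t}$ follows because $(A_r/M_r)^2=O(A_rr^{-4/3})$.

(b) Between these rounds there are $O(t-s+s^{2/3})$ arrivals and departures, in a population of size $\Theta(s)$.

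(c) An agent present in round $r$ survives to round $t$ with probability
$$
\prod_{j=r+1}^t\frac{M_j-A_j}{M_{j-1}}=\frac{x_{r,t}M_t}{M_r}.
$$
So the subtracted expression is the conditional mean of $\bar z_t$. Reveal the $O(t)$ departures one at a time. All remaining agents have the same survival probability, so each revelation changes the conditional mean of $M_t\bar z_t$ by at most one. Azuma's inequality bounds the failure probability by $2\exp(-\Omega(t^{1/3}))$. ∎

Let $N_{m,i}(T)$ count the pulls of arm $i$ by agent $m$ through round $T$, and let $N_i(T)=\sum_mN_{m,i}(T)$. On a stationary instance, Hoeffding's inequality gives $|\bar V_t(i)-v_i|\le t^{-1/3}$ w.o.p. Hence, for every policy and every $\xi>0$,
$$
\Big|\mathbb ER_T-\sum_{i\ne\star}\Delta_i\,\mathbb EN_i(T)\Big|\le\xi\sum_{i\ne\star}\mathbb EN_i(T)+O_\xi(1). \tag{2}
$$
For coordinated policies, the same holds for $\bar R_T$ with $N_i(T)$ replaced by the number of rounds in which $i$ is pulled.

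### A.2 Characterization of $J_i$

The curve $\phi_i$ is nonincreasing with values in $[-1,1]$. Pinsker's inequality gives $k_i(q)\ge2(q-v_i)^2$, so
$$
\Delta_i-b/8\le\phi_i(b)\le\Delta_i. \tag{3}
$$
In particular $J_i\ge4\Delta_i^2$. Monotonicity, boundedness and (3) also hold for $\hat\phi_i$, with gap $\hat v_h-\hat v_i$.

If $u_i\le v_\star$, splitting the minimum in (1) at $q=v_i+\Delta_i/2$ gives $\phi_i(b)\ge\min\{\Delta_i/2,\Delta_i^2/(2b)\}$. Thus $J_i=\infty$ for inferior arms outside $\mathcal C$.

For $i\in\mathcal C$, put $k_i^\circ(q)=\log\frac{u_i-v_i}{u_i-q}$. Mixing $\nu_i$ with $\delta_{u_i}$ shows that $k_i\le k_i^\circ$. Replace $k_i$ by $k_i^\circ$ in the minimum in (1), and write $b=e^y/(u_i-v_i)$. The resulting curve equals $\Delta_i$ for $y\le0$ and $(u_i-v_i)((1+y)e^{-y}-\rho_i)$ for $y>0$. Its positive part has area
$$
1-\rho_i+\int_0^{y_i}(1+y-\rho_ie^y)\,dy=y_i^2/2=J_i^\circ .
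$$
Hence $J_i\le J_i^\circ<\infty$.

### A.3 Proofs of the Results

#### A.3.1 Proof of Lemma 1

For $\beta\ge0$, let $d_\beta\in[0,1]$ be the least $d\ge0$ with $\mathbb E_\nu[1/(d+\beta(1-Y))]\le1$. Put $f(y)=d_\beta+\beta(1-y)$. Let $\nu_\beta$ be the measure $f^{-1}\nu$ with any missing mass placed at 1, and let $q_\beta$ be its mean.

Mass is missing only if $d_\beta=0$, in which case $f(1)=0$ and $\nu(\{1\})=0$. Therefore $\mathrm{KL}(\nu\|\nu_\beta)=\mathbb E_\nu\log f$ and $\int f\,d\nu_\beta=1$. The second identity says that $f(y)=1+\beta(q_\beta-y)$.

By its definition, $d_\beta$ is 1-Lipschitz with $d_0=1$. So $q_\beta=(d_\beta+\beta-1)/\beta$ is continuous for $\beta>0$. As $\beta\to0$, $f\to1$ uniformly and $q_\beta\to q_0=\operatorname{mean}(\nu)\le u$.

Take $\beta=b$ if $q_b\le u$. Otherwise take $\beta<b$ with $q_\beta=u$. In both cases, the left side of the claimed inequality equals $bq_\beta-\mathrm{KL}(\nu\|\nu_\beta)$, which is at most $b\,\psi(b;\nu,u)$. ∎

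#### A.3.2 Proof of Theorem 1

**Confidence.** Condition on the types and departures, and list the rewards of each agent–arm pair in advance, in order of pulls. Under coordinated actions, $(n_m^i)_{m\in\mathcal M_t}$ is nonincreasing in arrival order. It therefore has at most $(M_t+1)^{\log_2(2t)}\le e^{\kappa_t^2}$ possible values.

For each fixed value, Hoeffding's inequality bounds the absolute value of the summed sampling error by $\kappa_t\sqrt{W_t(i)}$, except with probability $2e^{-2\kappa_t^2}$. So w.o.p., for every $i$,
$$
0\le\mathrm{UCB}_t(i)-\sum_{m\in\mathcal M_t:\,n_m^i>0}\mu_m^i-\sum_{m\in\mathcal M_t:\,n_m^i=0}U_m^i\le2\kappa_t\sqrt{W_t(i)}. \tag{4}
$$

**Arbitrary instances.** On (4), round $t$ contributes at most $Z_t+2\kappa_t\sqrt{W_t(a_t)}$ to $R_T$, where $Z_t$ counts the active agents with $n_m^{a_t}=0$. Only $O(s)$ agents appear by round $2s$. Summing over agent–arm pairs gives $\sum_{s<t\le2s}Z_t=O(s)$ and $\sum_{s<t\le2s}W_t(a_t)=O(s\log s)$.

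By Cauchy–Schwarz, rounds $s+1,\dots,2s$ have expected normalized regret $O(\log^{3/2}s)$. This also holds if the policy starts afresh in round $s+1$. Summing over dyadic blocks proves the uniform bound.

**Stationary instances.** Apply Lemma 2(c) to $z_m=\mathbf 1\{\tau_m\le r\}$ for every $r<t$, and Hoeffding's inequality to the types. Together with (4), this shows that w.o.p. in $t$, an arm $i$ last pulled in round $r$ satisfies
$$
\mathrm{UCB}_t(i)/M_t\le x_{r,t}v_i+(1-x_{r,t})u_i+o(1),
$$
while $\mathrm{UCB}_t(\star)/M_t\ge v_\star-o(1)$. For an arm never pulled, read $x_{r,t}=0$. Rounds where these bounds fail contribute $O(1)$ to $\mathbb ER_T$. In any other round, pulling $i\neq\star$ requires
$$
x_{r,t}(u_i-v_i)\le u_i-v_\star+o(1).
$$
If $u_i<v_\star$, this is impossible for large $t$, which proves the bounded-regret claim.

Otherwise fix $\rho\in(\rho_i,1)$, taking $\rho_i=0$ when $u_i=v_\star$. For large $r$, Lemma 2(a) gives $(r/t)^\theta\le\rho$. These pulls are thus geometrically spaced. They contribute $O(T)$ to $R_T$, and there are at most $\theta\log T/\log(1/\rho)+O(1)$ of them. Apply (2) and let $\rho\downarrow\rho_i$. ∎

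#### A.3.3 Proof of Theorem 2

Fix a stationary instance with law $\mathbb P$ and a challenger $i$. A *modification* is a family of type laws $(F_q)_{v_i\le q\le u_i}$ with two properties. Under $F_q$, arm $i$ has expected mean $q$. The entry information and the other arms have the same joint law as under $F$.

One modification always exists. Draw a type from $F$ and, with probability $(q-v_i)/(u_i-v_i)$, replace $\pi_m^i$ by $\delta_{U_m^i}$. The entry radius remains valid. We call this the *ceiling modification*.

A *profile* is a nondecreasing function $q:(0,1]\to[v_i,u_i]$ with $\int_0^1q>v_\star$ that equals $v_i$ on $(0,\sigma^\theta]$ for some $\sigma\in(0,1)$. Given a modification and a profile, choose $\alpha\in(0,1)$ with
$$
\bar q:=\alpha v_i+(1-\alpha)\int_0^1q>v_\star.
$$
For real $t$, let $\mathbb Q_t$ be the instance in which agents with $\tau_m\in(\sigma t,t]$ have type law $\alpha F+(1-\alpha)F_{q((\tau_m/t)^\theta)}$, and all others have law $F$. Let $\mathcal E_t$ be the event that arm $i$ receives at most $t^2/\log t$ pulls in the rounds of $(\sigma t,t]$.

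**Lemma 3.** Every consistent policy satisfies $\mathbb Q_t(\mathcal E_t)\le t^{-1+o(1)}$.

*Proof.* We first show that $\mathbb E_{\mathbb Q_t}\bar R_t\le t^{o(1)}$. Suppose instead that this expectation exceeds $t_j^c$ along a sequence $t_j\to\infty$, for some $c>0$. Pass to a subsequence with $\sigma t_j>t_{j-1}$ and $\alpha^{n_j}\ge t_j^{-c/2}$, where $n_j$ counts the arrivals by $t_{j-1}$.

Let $\mathbb Q$ make the changes of all the $\mathbb Q_{t_j}$, whose windows are disjoint. Each changed type law dominates $\alpha F$. On histories through $t_j$, therefore, $\mathbb Q\ge\alpha^{n_j}\mathbb Q_{t_j}$. This gives $\mathbb E_{\mathbb Q}\bar R_{t_j}\ge t_j^{c/2}$, contradicting consistency.

Next, by Lemma 2(a), the distribution of $(\tau_m/t)^\theta$ under the weights $w_{m,\lfloor t\rfloor}$ converges to the uniform law on $[0,1]$. The profile is bounded and continuous almost everywhere. Apply Lemma 2(c) to the expected means, and Hoeffding's inequality to the types. W.o.p. under $\mathbb Q_t$, this gives $\bar V_{\lfloor t\rfloor}(i)=\bar q+o(1)$ and $\bar V_{\lfloor t\rfloor}(j)=v_j+o(1)$ for $j\ne i$.

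By Lemma 2(b), arm $i$ then leads by a constant throughout $((1-\zeta)t,t]$, for some constant $\zeta\in(0,1-\sigma)$. These rounds contain $\Omega(t^2)$ pulls, so $\mathcal E_t$ forces $\bar R_t=\Omega(t)$. Markov's inequality completes the proof. ∎

Now take $\sigma$ with $\sigma^\theta<\rho_i$. Since $\rho_iv_i+(1-\rho_i)u_i=v_\star$, the function equal to $v_i$ on $(0,\sigma^\theta]$ and to $u_i$ elsewhere is a profile. Use it with the ceiling modification.

Let $\mathcal G_t\subseteq\mathcal E_t$ be the event that $i$ is never pulled in $(\sigma t,t]$. On this event no changed reward is observed. Hence $\mathbb P(\mathcal G_t)=\mathbb Q_t(\mathcal G_t)\to0$.

Summing over the windows $(\sigma^{j+1}T,\sigma^jT]$, arm $i$ is pulled in at least $(1-o(1))\log T/\log(1/\sigma)$ rounds in expectation. Apply (2) and let $\sigma^\theta\uparrow\rho_i$. For a coordinated policy, the window $(\sigma T,T]$ alone gives $\mathbb EN_i(T)=\Omega(T)$, and hence $\mathbb ER_T=\Omega(T)$. ∎

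#### A.3.4 Proof of Theorem 3

Stages starting before a fixed round contribute $O(1)$, so assume that $s$ is large. A stage ends by round $e^\ell\le s^2$ and has $O(\ell^{3/5})$ checks. In an audit stage, (3) gives
$$
4\varepsilon^2\le\hat J_i\le B_i\le1/\varepsilon,
$$
so the audit probabilities sum to at most one. We define $I_t$ and $L_t$ at all check rounds as if the stage had continued. Fixing $i\ne h$ and dropping it from $p_m^i$, we have
$$
p_mb_m=\Lambda w_{m,t}. \tag{5}
$$

**Validity of the index.** Condition on all types and on the history through round $s$. The $S_m$ are independent. Since $1+z\le e^z$,
$$
\mathbb E\big[f_m(Y_m)^{\mathbf 1\{m\text{ audits }i\}}\big]\le\exp\big(p_m[\beta_m(q_m-\mu_m^i)+\varepsilon b_m]\big).
$$
Consequently,
$$
\mathbb E\exp(p_mb_m\mu_m^i-S_m)\le\exp\big(p_m(b_m-\beta_m)(\mu_m^i-U_m^i)\big)\le1 .
$$
By Markov's inequality and (5), with probability at least $1-e^{-\ell}$,
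$$
\sum_{s<\tau_m\le t}w_{m,t}\mu_m^i\le\frac1\Lambda\Big(\ell+\sum_mS_m\Big). \tag{6}
$$

**Arbitrary instances.** Condition on the types and on the history at the start of a stage. Since $n\eta^2\ge\ell^{21/20}$, Hoeffding's inequalities for independent variables and for sampling without replacement give $|\hat v_i-\bar V_s(i)|\le\eta$ w.o.p. in $s$. Likewise, using $A_t/M_t=o(\eta)$, we have $|L_t-\bar V_t(h)|\le\eta$ at all checks w.o.p.

By Lemma 2(c) and (6), also $\bar V_t(i)\le I_t(i)+2\eta$ at all checks and for all $i\neq h$. The total failure probability is $O(\ell^{3/5}e^{-\ell})$.

On these events, the leader of an audit stage is ahead by at least $\varepsilon-3\eta$ at the survey and at every passed check. By Lemma 2(b), values move by $O(\eta)=o(\varepsilon)$ before the next check. Thus $h$ is optimal throughout the stage.

A completed stage multiplies time by at least $1+\eta$, so $O(\log^{11/10}T)$ stages start by round $T$. The expected normalized regret has four parts:

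- Each survey contributes at most one.
- All audits together contribute at most $\sum_{r\le T}A_r/M_r=O(\log T)$.
- Failures contribute $O(\log^{3/5}T)$ per stage.
- There are $O(\log T)$ fallbacks, each contributing $O(\log^{3/2}T)$ by A.3.2.

This proves the uniform bound.

**Stationary instances: surveys.** Call a survey *accurate* if, for every $i$, $\hat\nu_i$ is within $\eta$ of $\nu_i$ in Kolmogorov distance and $|\hat u_i-u_i|\le\eta$. For large $s$, an accurate survey selects $h=\star$ and avoids the fallback. Call a stage *regular* if its survey is accurate and $L_t\ge v_\star-\eta$ at all its checks.

Draw the survey groups and the rewards of all arms in advance for every round. In a fixed round, the arm-$i$ rewards of agents chosen independently of their types are i.i.d. with law $\nu_i$. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, w.o.p. no irregular stage starts at $s$. Such a stage and the following survey contain $O(s^4)$ pulls. Summing over $s$, they contribute $O(1)$ expected regret.

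Along any sequence of accurate surveys with $s\to\infty$,
$$
\limsup\psi(b;\hat\nu_i,\hat u_i)\le\psi(b;\nu_i,u_i).
$$
Indeed, maximizers have weakly convergent subsequences, and KL is jointly lower semicontinuous. Fatou's lemma gives $\liminf\hat J_i\ge\int_0^B\phi_i$ for every $B$. Hence $1/\hat J_i\le1/J_i+o(1)$ uniformly over accurate surveys.

By Lemma 2(a) and summation by parts, the expected number of audits of $i$ following accurate surveys is at most
$$
\sum_{r\le T}\Big(\frac1{J_i}+o(1)\Big)\frac{A_r\log r}{M_r}=\Big(\frac{\theta}{2J_i}+o(1)\Big)\log^2T. \tag{7}
$$

**Stationary instances: checks.** It remains to bound the number of surveys. Condition on a history ending in an accurate survey. Later types are still i.i.d., so the $S_m$ are independent.

We have $f_m\ge\max\{\varepsilon b_m,1-b_m\}\ge\varepsilon/2$ and $|f_m-1|\le2b_m$. Thus $\log f_m$ is bounded in absolute value by $4b_m/\varepsilon$ and has Lipschitz constant at most $2b_m/\varepsilon$. Its means under $\nu_i$ and $\hat\nu_i$ differ by at most $2\eta b_m/\varepsilon$. Lemma 1 and (5) now give
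$$
\mathbb ES_m\le p_mb_m\big[\psi(b_m;\hat\nu_i,\hat u_i)+\varepsilon+\eta+2\eta/\varepsilon\big]\le\Lambda w_{m,t}\big[\hat v_h-\hat\phi_i(b_m)+2\varepsilon\big].
$$
The weights sum to $1-x_{s,t}$, so
$$
\mathbb EI_t(i)\le\hat v_h+\frac{\hat J_i}{B_i}+2\varepsilon-\Big[x_{s,t}(\hat v_h-\hat v_i)+\sum_mw_{m,t}\hat\phi_i(B_ix_{\tau_m,t})\Big].
$$
By (3), the first term in the bracket is at least $\int_0^{x_{s,t}}\hat\phi_i(B_ix)\,dx$. The second is a Riemann sum over $[x_{s,t},1]$, with mesh $O(s^{-1/3})$, for the same bounded monotone function. The bracket is therefore at least
$$
\frac1{B_i}\int_0^{B_i}\hat\phi_i(b)\,db-\varepsilon=\frac{\hat J_i}{B_i}+5\varepsilon .
$$
Thus $\mathbb EI_t(i)\le\hat v_h-3\varepsilon$.

Also $\operatorname{Var}S_m\le34p_mb_m^2/\varepsilon^2$ and $\sum_mp_mb_m^2\le B_i\Lambda$, so $\operatorname{Var}I_t(i)\le34/(\ell\varepsilon^3)$. By Chebyshev's inequality, some index of the stage exceeds $\hat v_h-2\varepsilon$ with conditional probability $O(\ell^{-2/5}\varepsilon^{-5})$. This is at most $1/2$ for large $s$.

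If no index does so and the stage is regular, every check passes, because $L_t\ge\hat v_h-2\eta\ge\hat v_h-\varepsilon$. The stage then increases $\log s$ by at least $\sqrt{\log s}$. Only $O(\sqrt{\log T})$ such stages start by round $T$. The total number $H\le T$ of stages therefore satisfies
$$
\mathbb EH\le O(\sqrt{\log T})+\tfrac12\mathbb EH .
$$
A survey following a regular stage makes at most $Kn$ inferior pulls. These surveys cost $O(\log^{7/4}T)$ in expectation. Combining this with (7), (2), and $J_i=\infty$ outside $\mathcal C$ proves the theorem. ∎

#### A.3.5 Proof of Theorem 4

Fix $i\in\mathcal C$, and use the notation of A.3.3.

**Information.** We use the standard divergence decomposition (see Garivier, Ménard and Stoltz, 2019). Suppose an experiment adaptively reads boundedly many entries of independent i.i.d. sequences. Sequence $m$ has law $\chi_m$ under $\mathbb P$ and $\chi_m'$ under $\mathbb Q$. All other randomness is independent of the sequences and has a common law. Then the divergence between the outputs is at most
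$$
\sum_m\mathrm{KL}(\chi_m\|\chi_m')\,\mathbb E_{\mathbb P}[\text{entries read from sequence }m].
$$

In each case below, a pull of arm $i$ reads at most one entry, and changing $F$ to $F_q$ costs $k(q)$ per entry.

- *Any population, with $k=k_i^\circ$.* Use the ceiling modification, and read the replacement coin at the agent's first pull of $i$. Under $\mathbb P$ this coin is always zero, so its divergence is $k_i^\circ(q)$.
- *Homogeneous populations, with $k=k_i$.* Replace $\nu_i$ by a law attaining $k_i(q)$. The entry radius remains valid because $v_i\le q\le u_i$. Each pull reads one reward.
- *Urn populations, with $k=k_i$.* Make the same replacement in the definition of $\pi_m^i$, including the law of the $Z_j$. A pull draws $j$ from $\omega$. It reads a new entry only if $j=0$ or the agent has not drawn $j$ before.

Fix a profile and put $C(q)=\int_0^1k(q(x))\,dx/x$. The instance $\mathbb Q_t$ is a mixture over the set of agents whose law is changed. By convexity, on histories through round $t\le T$,
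$$
\mathrm{KL}(\mathbb P\|\mathbb Q_t)\le\sum_{m:\,1\le\tau_m\le t}k\big(q((\tau_m/t)^\theta)\big)\,\mathbb EN_{m,i}(T). \tag{8}
$$

**Averaging over scales.** Consistency, $R_t=O(t\bar R_t)$ and (2) give $\mathbb EN_i(t)\le t^{1+o(1)}$. Hence $\mathbb P(\mathcal E_t)\to1$. By data processing and Lemma 3,
$$
\mathrm{KL}(\mathbb P\|\mathbb Q_t)\ge\mathbb P(\mathcal E_t)\log\frac1{\mathbb Q_t(\mathcal E_t)}-\log2\ge(1-o(1))\log t.
$$
Combine this with (8) and integrate against $dt/t$ up to $T$. The substitution $x=(\tau_m/t)^\theta$ shows that each agent receives a coefficient of at most $C(q)/\theta$. Therefore
$$
\frac{C(q)}\theta\,\mathbb EN_i(T)\ge\Big(\frac12-o(1)\Big)\log^2T. \tag{9}
$$

**Choice of profile.** Let
$$
g(b)=\min_{v_i\le q\le u_i}\{k(q)+b(v_\star-q)\},
$$
and let $q_b$ be a minimizer, which exists by lower semicontinuity. Then $q_b$ is nondecreasing in $b$. The function $g$ is concave and Lipschitz, with $g(0)=0$ and $g'(b)=v_\star-q_b$ almost everywhere.

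By A.2, $g$ is positive near zero and eventually negative. It thus has a unique positive root $B_0$. Moreover, $\int_0^{B_0}g(b)\,db/b$ equals $J_i$ when $k=k_i$, and $J_i^\circ$ when $k=k_i^\circ$.

For $B>B_0$, take $q(x)=q_{Bx}$. Since $k(q_b)=g(b)-bg'(b)$ almost everywhere,
$$
\int_0^1q(x)\,dx=v_\star-\frac{g(B)}B>v_\star,\qquad C(q)=\int_0^B\frac{g(b)}b\,db-g(B).
$$
Resetting $q$ to $v_i$ on a sufficiently short initial interval makes it a profile and does not increase $C(q)$. Apply (9) and let $B\downarrow B_0$. This gives $\liminf\mathbb EN_i(T)/\log^2T\ge\theta/(2J_i)$ when $k=k_i$, and the same bound with $J_i^\circ$ when $k=k_i^\circ$. Summing over challengers with (2) completes the proof. ∎
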